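\documentclass[final,leqno,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}[1]{\widehat{\mathbf{#1}}}
\newcommand{\dx}{\boldsymbol\delta\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Worst-case growth of the 4D-Var cost function\\ under saddle point preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for data assimilation are usually stopped well before they converge. For the saddle point formulation of linearised weak-constraint 4D-Var this carries a risk, because an intermediate iterate may have a larger cost than the initial one. In this paper we determine, up to an additive constant, the worst-case ratio of these two costs for MINRES with a positive definite block diagonal preconditioner, started from zero in exact arithmetic. Let $\kappa$ be the condition number of the preconditioned covariance block. If $\kappa=1$ the cost never increases. If $\kappa>1$ the worst-case ratio lies between $\kappa/4+1$ and $\kappa/4+9/4$, and it tends to exactly $5/4$ as $\kappa$ decreases to $1$. The upper bound holds for every model, observation operator and Schur complement approximation. The lower bound is approached at the sixth iteration by the ridge regression preconditioner of Tabeart and Pearson, on problems with very accurate observations. For right-preconditioned GMRES with the inexact constraint preconditioner the ratio is unbounded, even with exact covariance and model terms.
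\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of a dynamical system from a forecast model and a set of observations, and is used routinely in numerical weather prediction. In weak-constraint four-dimensional variational assimilation (4D-Var) the model is allowed to be imperfect. Each outer loop of the incremental method minimises a quadratic cost function
\begin{equation}\label{eq:cost}
J(\dx)=(\mb b-\mb L\dx)^\top\mb D^{-1}(\mb b-\mb L\dx)+(\mb d-\mb H\dx)^\top\mb R^{-1}(\mb d-\mb H\dx),
\end{equation}
where $\mb L$ and $\mb H$ contain the linearised model and observation operators, and $\mb D$ and $\mb R$ are error covariance matrices.

The minimiser can be found from a saddle point system, whose matrix--vector products are parallel in time \cite{FG}. Operational time limits allow only a few iterations, so the quality of the intermediate iterates matters. Gratton, G\"urol, Simon and Toint \cite{GGST} observed that $J$ need not decrease along these iterates, and proposed a safeguard which evaluates $J$ periodically. Evaluating $J$ requires $\mb R^{-1}$, which may be too expensive when the observation errors are correlated. For that setting Tabeart and Pearson \cite{TP} introduced preconditioners in which $\mb R$ is replaced by a cheaper approximation $\wh R$. They bounded the eigenvalues of the preconditioned matrix and ran their solvers to convergence, leaving open how the non-monotonicity of the cost depends on the preconditioner \cite[Section 6.2]{TP}. Other work has provided spectral estimates \cite{DLSV}, further preconditioners \cite{PT} and software \cite{HTH}. We know of no bound on the intermediate costs that is uniform over models and observing systems.

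The closest results concern definite systems and least squares problems with exact weights. Fong and Saunders proved that the error of MINRES decreases monotonically for positive definite matrices \cite{FS12}, and that the least squares residual does so for LSMR \cite{FS11}. Combinations of the LSQR and LSMR iterates are studied in \cite{HG}. When the leading block of a saddle point matrix is preconditioned exactly, the Krylov subspace splits into two parts \cite{FRSW}. This structure is in general lost when $\mb R$ is approximated.

In this paper we answer the question of \cite{TP} in the worst case, assuming exact arithmetic and a zero initial guess. Let $\omega(\kappa)$ be the supremum of the ratio between the cost of a MINRES iterate and the initial cost, over all problems and block diagonal preconditioners whose preconditioned covariance block has condition number at most $\kappa$. We prove that
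\begin{equation}\label{eq:main}
\omega(1)=1,\qquad
\frac{\kappa}{4}+1\le\omega(\kappa)\le\frac{\kappa}{4}+2+\frac1{4\kappa}\quad(\kappa>1),\qquad
\lim_{\kappa\downarrow1}\omega(\kappa)=\frac54 .
\end{equation}
Thus a poor approximation of the model term cannot by itself make the cost rise. On the other hand, improving an inexact $\wh R$ cannot bring the worst-case rise below $25\%$, so long as its quality is measured by $\kappa$ alone.

Section~\ref{sec:back} introduces the saddle point system and its preconditioners. In Section~\ref{sec:upper} we prove the upper bounds. In Section~\ref{sec:lower} we construct the examples, which apply to all four choices of $\wh R$ in \cite{TP} unless they are exact up to scale. Section~\ref{sec:limit} identifies the limit $5/4$, and Section~\ref{sec:PI} treats the inexact constraint preconditioner. Our conclusions are given in Section~\ref{sec:concl}.

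\section{Background}\label{sec:back}

\subsection{Data assimilation}

We follow the notation of \cite{TP}. There are $s$ state variables and $p$ observations at each of $N+1$ times. The matrices
\[
\mb D=\texttt{blkdiag}(\mb B,\mb Q_1,\dots,\mb Q_N),\qquad \mb R=\texttt{blkdiag}(\mb R_0,\dots,\mb R_N)
\]
are symmetric positive definite, and $\mb H=\texttt{blkdiag}(\mb H_0,\dots,\mb H_N)$ with $\mb H_i\in\mathbb R^{p\times s}$. The matrix $\mb L$ is block lower bidiagonal, with identity blocks on the diagonal and $-\mb M_1,\dots,-\mb M_N$ below it. The minimiser of \eqref{eq:cost} is the last component of the solution of
\begin{equation}\label{eq:saddle}
\begin{pmatrix}\mb D&\mb 0&\mb L\\ \mb 0&\mb R&\mb H\\ \mb L^\top&\mb H^\top&\mb 0\end{pmatrix}
\begin{pmatrix}\bs{\delta\eta}\\ \bs{\delta\nu}\\ \dx\end{pmatrix}
=\begin{pmatrix}\mb b\\ \mb d\\ \mb 0\end{pmatrix}.
\end{equation}
Throughout, the right-hand side is non-zero, iterations start from zero, and arithmetic is exact. We write $J_n$ for the cost of the last component of the $n$th iterate, so that $J_0=J(\mb 0)>0$, and we write $J_*=\min J$.

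\subsection{Preconditioners and the scaled system}

The block diagonal and inexact constraint preconditioners are
\[
\mathcal P_D=\begin{pmatrix}\wh D&\mb 0&\mb 0\\ \mb 0&\wh R&\mb 0\\ \mb 0&\mb 0&\wh S\end{pmatrix},\qquad
\mathcal P_I=\begin{pmatrix}\mb D&\mb 0&\wh L\\ \mb 0&\wh R&\mb 0\\ \wh L^\top&\mb 0&\mb 0\end{pmatrix},
\]
where $\wh D$, $\wh R=\texttt{blkdiag}(\wh R_0,\dots,\wh R_N)$ and $\wh S$ are symmetric positive definite. In \cite{TP}, $\wh S=\wh L^\top\mb D^{-1}\wh L$, where $\wh L$ is $\mb L_0=\mb I$ or a matrix $\mb L_M$ obtained by deleting some sub-diagonal blocks of $\mb L$. Each $\wh R_i$ is a diagonal, block diagonal, ridge regression or minimum eigenvalue approximation of $\mb R_i$.

Let $\bs\Phi=\texttt{blkdiag}(\mb D,\mb R)$ and $\widehat{\bs\Phi}=\texttt{blkdiag}(\wh D,\wh R)$, and let $\lambda_{\bs\Phi}$ and $\Lambda_{\bs\Phi}$ be the smallest and largest eigenvalues of $\widehat{\bs\Phi}^{-1}\bs\Phi$.

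\begin{mydef}
For $\kappa\ge1$, let $\omega(\kappa)$ be the supremum of $J_n/J_0$ for MINRES, taken over all $n\ge0$, all systems \eqref{eq:saddle} of any size, and all preconditioners $\mathcal P_D$ with $\Lambda_{\bs\Phi}/\lambda_{\bs\Phi}\le\kappa$.
\end{mydef}

Multiplying $\mathcal P_D$ by a positive number does not change the iterates, so in the proofs we take $\lambda_{\bs\Phi}=1$. Preconditioned MINRES is then ordinary MINRES \cite{PS} applied to $\mb T\mb z=\mb g$, where
\[
\mb T=\begin{pmatrix}\mb W&\mb C\\ \mb C^\top&\mb 0\end{pmatrix},\qquad
\mb z=\begin{pmatrix}\mb u\\ \mb x\end{pmatrix},\qquad
\mb g=\begin{pmatrix}\mb f\\ \mb 0\end{pmatrix},
\]
\[
\mb W=\widehat{\bs\Phi}^{-1/2}\bs\Phi\widehat{\bs\Phi}^{-1/2},\qquad
\mb C=\widehat{\bs\Phi}^{-1/2}\begin{pmatrix}\mb L\\ \mb H\end{pmatrix}\wh S^{-1/2},\qquad
\mb f=\widehat{\bs\Phi}^{-1/2}\begin{pmatrix}\mb b\\ \mb d\end{pmatrix},\qquad
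\mb x=\wh S^{1/2}\dx .
\]
Here $\mb I\preceq\mb W\preceq\kappa\mb I$, and $\mb C$ has full column rank, so $\mb T$ is non-singular. In these variables
\[
J=(\mb f-\mb C\mb x)^\top\mb W^{-1}(\mb f-\mb C\mb x).
\]
The iterate $\mb z_n=(\mb u_n,\mb x_n)$ minimises the Euclidean norm of the residual over $\K_n=\operatorname{span}\{\mb g,\dots,\mb T^{n-1}\mb g\}$. Its residual $\mb r_n=\mb g-\mb T\mb z_n$ is orthogonal to $\mb T\K_n$. For a polynomial $\phi$ of degree at most $n$ we have $\phi(\mb T)\mb g-\phi(0)\mb r_n\in\mb T\K_n$, and hence
\begin{equation}\label{eq:repro}
\mb r_n^\top\phi(\mb T)\mb g=\phi(0)\|\mb r_n\|^2\qquad(\deg\phi\le n).
\end{equation}

We shall also use the standard splitting of the cost into a residual term and the Lagrangian
\[
E(\mb z)=2\mb g^\top\mb z-\mb z^\top\mb T\mb z .
\]

\begin{lem}\label{lem:split}
Let $\mb z=(\mb u,\mb x)$ be any vector, and let $\mb r'$ be the first block of $\mb r=\mb g-\mb T\mb z$. The cost of $\mb x$ satisfies
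\[
J=\mb r'^\top\mb W^{-1}\mb r'+E(\mb z)=J_*+\mb r'^\top\mb W^{-1}\mb r'-\mb r^\top\mb T^{-1}\mb r .
\]
In particular, $\mb T^{-1}\preceq\mb I$.
\end{lem}
\begin{proof}
Since $\mb f-\mb C\mb x=\mb r'+\mb W\mb u$, we have $J-\mb r'^\top\mb W^{-1}\mb r'=2\mb u^\top\mb r'+\mb u^\top\mb W\mb u=E(\mb z)$. Also $E(\mb z)=\mb g^\top\mb T^{-1}\mb g-\mb r^\top\mb T^{-1}\mb r$, and the case $\mb r=\mb 0$ gives $J_*=\mb g^\top\mb T^{-1}\mb g$. Every vector is the residual of some $\mb z$, so the last claim follows from $J\ge J_*$ and $\mb W\succeq\mb I$.
\end{proof}

\section{Bounds on the cost for the block diagonal preconditioner}\label{sec:upper}

\subsection{Exact covariance terms}

We begin with the case $\kappa=1$, which serves as the baseline for the rest of the paper. The result is of the same type as those in \cite{FS11,FS12}, and rests on the splitting described in \cite{FRSW}. If $\mb W=\mb I$ then
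\begin{equation}\label{eq:exact}
(\mb T^2-\mb T)^j\mb g=\begin{pmatrix}(\mb C\mb C^\top)^j\mb f\\ \mb 0\end{pmatrix},\qquad
(\mb T^2-\mb T)^j(\mb T-\mb I)\mb g=\begin{pmatrix}\mb 0\\ (\mb C^\top\mb C)^j\mb C^\top\mb f\end{pmatrix},
\end{equation}
and $\K_n$ is spanned by those of these vectors whose degree in $\mb T$ is less than $n$.

\begin{prop}\label{prop:mono}
If $\widehat{\bs\Phi}$ is a multiple of $\bs\Phi$ then, for every $\wh S$, the MINRES iterates satisfy $J_0\ge J_1\ge J_2\ge\cdots$. Hence $\omega(1)=1$.
\end{prop}
\begin{proof}
We have $\mb W=\mb I$. Choose a basis $\mb q_l=\chi_l(\mb C^\top\mb C)\mb C^\top\mb f$, $l=1,2,\dots$, of the full Krylov subspace of $\mb C^\top\mb C$ and $\mb C^\top\mb f$, such that $\deg\chi_l=l-1$ and the vectors $\mb C\mb q_l$ are orthonormal. This subspace contains the minimiser and every $\mb x_n$, so
\[
J_n-J_*=\sum_l e_{l,n}^2,\qquad e_{l,n}=(\mb C\mb q_l)^\top(\mb f-\mb C\mb x_n).
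\]
We show that each $|e_{l,n}|$ is non-increasing in $n$. By orthogonality, $\|\mb q_l\|^2=\chi_l(0)\,\mb q_l^\top\mb C^\top\mb f$, and so $\chi_l(0)\ne0$. If $n<2l$ then $\mb x_n\in\operatorname{span}\{\mb q_1,\dots,\mb q_{l-1}\}$ by \eqref{eq:exact}, which gives
\[
e_{l,n}=\mb q_l^\top\mb C^\top\mb f=\|\mb q_l\|^2/\chi_l(0).
\]
If $n\ge2l$ then \eqref{eq:exact} and \eqref{eq:repro} give
\[
e_{l,n}=\mb r_n^\top\begin{pmatrix}\mb C\mb q_l\\ -\mb q_l\end{pmatrix}
=\mb r_n^\top(\mb T-\mb I)^2\chi_l(\mb T^2-\mb T)\mb g=\chi_l(0)\|\mb r_n\|^2,
\]
whose modulus is non-increasing. Finally, $(\mb 0,\mb q_l)=\chi_l(\mb T^2-\mb T)(\mb T-\mb I)\mb g$ comes from a polynomial of degree $2l-1$ with value $-\chi_l(0)$ at zero. The minimality of the residual gives $\|\mb r_{2l}\|\le\|\mb q_l\|/|\chi_l(0)|$, that is, $|e_{l,2l}|\le|e_{l,2l-1}|$.
\end{proof}

\subsection{Approximate covariance terms}

When $\wh S$ is a poor approximation, $\mb T$ may have negative eigenvalues arbitrarily close to zero. The residual norm then gives no uniform control of $\mb r^\top\mb T^{-1}\mb r$ in Lemma~\ref{lem:split}. We shall instead compare $E(\mb z_n)$ with a resolvent at an imaginary shift.

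Scale the data so that $\|\mb f\|=1$. Let $\mu$ be the spectral measure of $\mb T$ and $\mb g$, a probability measure with $\bar n$ support points, and let
\[
m(\zeta)=\mb g^\top(\mb T-\zeta\mb I)^{-1}\mb g=\int\frac{d\mu(\theta)}{\theta-\zeta}
\]
be its Stieltjes transform. MINRES terminates at iteration $\bar n$. Let $\pi_0=1,\pi_1,\dots,\pi_{\bar n-1}$ be the orthonormal polynomials of $\mu$, and define
\begin{equation}\label{eq:ab}
\alpha_j=\pi_j(0),\qquad \beta_j=\int\frac{\pi_j(0)-\pi_j(\theta)}{\theta}\,d\mu(\theta),\qquad t_j=\sum_{l\le j}\alpha_l^2,\qquad t_{-1}=0 .
\end{equation}
The Lanczos vectors $\mb v_j=\pi_j(\mb T)\mb g$ are orthonormal, and $\mb v_j\perp\K_j$. We also define
\[
\mb y_j=\mb T^{-1}(\alpha_j\mb g-\mb v_j)\in\K_j,\qquad\text{so that}\qquad \beta_j=\mb g^\top\mb y_j .
\]

\begin{lem}\label{lem:lanczos}
For $n<\bar n$ we have $\|\mb r_n\|^2=1/t_n$,
\begin{equation}\label{eq:E}
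E(\mb z_n)=\frac1{t_n^2}\sum_{j=0}^n(t_j+t_{j-1})\alpha_j\beta_j,\qquad\text{and}\qquad
\sum_{j=0}^n\|\mb y_j\|^2=\sum_{0\le l<j\le n}(\alpha_l\beta_j-\alpha_j\beta_l)^2 .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:repro}, $\mb r_n=\|\mb r_n\|^2\sum_{j\le n}\alpha_j\mb v_j$. Hence $\|\mb r_n\|^2=1/t_n$ and $\mb z_n=t_n^{-1}\sum_{j\le n}\alpha_j\mb y_j$. For $l\le j$ we have $\mb y_l^\top\mb T\mb y_j=\mb y_l^\top(\alpha_j\mb g-\mb v_j)=\beta_l\alpha_j$. Therefore
\[
t_n\,\mb g^\top\mb z_n=\sum_{l\le n}\alpha_l\beta_l,\qquad
t_n^2\,\mb z_n^\top\mb T\mb z_n=\sum_{l\le n}\alpha_l\beta_l\,(2t_n-t_l-t_{l-1}),
\]
which gives the first identity in \eqref{eq:E}. The second follows by expanding $\mb y_j$ in $\mb v_0,\dots,\mb v_{j-1}$, since $\mb v_l^\top\mb y_j=(\alpha_l\mb g-\mb T\mb y_l)^\top\mb y_j=\alpha_l\beta_j-\alpha_j\beta_l$ for $l<j$.
\end{proof}

The next lemma holds for MINRES applied to any non-singular symmetric system. The idea of relating sums such as those in \eqref{eq:E} to one imaginary value of $m$ comes from the spectral theory of canonical systems; see \cite{LPW}.

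\begin{lem}\label{lem:shift}
For each $n<\bar n$ there is $\tau>0$ such that
\[
|E(\mb z_n)-\operatorname{Re}m(\ii\tau)|\le\sqrt3\,\operatorname{Im}m(\ii\tau).
\]
\end{lem}
\begin{proof}
Write $t=t_n\ge1$ and $m(\ii\tau)=m_1+\ii m_2$. The quantity $\tau m_2=\int\tau^2(\theta^2+\tau^2)^{-1}d\mu$ increases continuously from $0$ to $1$ as $\tau$ runs over $(0,\infty)$. We may therefore choose $\tau$ with
\begin{equation}\label{eq:tau}
t\,\tau\,m_2=\tfrac23 .
\end{equation}
Let $(\mb T-\ii\tau\mb I)^{-1}\mb g=\mb h_1+\ii\mb h_2$ with $\mb h_1,\mb h_2$ real. Then
\[
\mb g=\mb T\mb h_1+\tau\mb h_2,\qquad \mb g^\top\mb h_1=m_1,\qquad \|\mb h_1\|^2+\|\mb h_2\|^2=m_2/\tau .
\]
Taking the inner product of the first relation with $\mb y_j$ gives
\begin{equation}\label{eq:key}
\beta_j-m_1\alpha_j=-\mb h_1^\top\mb v_j+\tau\,\mb h_2^\top\mb y_j .
\end{equation}
Let $\bs\alpha=(\alpha_j)_{j\le n}$ and $\bs\beta=(\beta_j)_{j\le n}$, so that $\|\bs\alpha\|^2=t$. Decompose
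\[
\bs\beta-m_1\bs\alpha=\xi\bs\alpha+\bs\epsilon,\qquad \bs\epsilon\perp\bs\alpha,\qquad \|\bs\epsilon\|^2=t\eta^2,\quad\eta\ge0 .
\]
By \eqref{eq:E} and Lagrange's identity, $\sum_{j\le n}\|\mb y_j\|^2=\|\bs\alpha\|^2\|\bs\epsilon\|^2=t^2\eta^2$. We now take Euclidean norms over $j\le n$ in \eqref{eq:key}, and use the Bessel and Cauchy--Schwarz inequalities:
\[
t(\xi^2+\eta^2)\le\big(\|\mb h_1\|+\tau t\eta\|\mb h_2\|\big)^2\le\frac{m_2}{\tau}\,(1+\tau^2t^2\eta^2).
\]
After division by $t$ and use of \eqref{eq:tau}, this becomes
\begin{equation}\label{eq:ellipse}
\xi^2+\tfrac13\eta^2\le\tfrac32m_2^2 .
\end{equation}

Put $c_j=(t_j+t_{j-1})/t$. Since $\alpha_j^2=t_j-t_{j-1}$, and the midpoint rule underestimates the integral of a convex function,
\[
\sum_{j\le n}c_j\alpha_j^2=t,\qquad \sum_{j\le n}(c_j-1)^2\alpha_j^2\le\int_0^t\Big(\frac{2y}{t}-1\Big)^2dy=\frac t3 .
\]
Using \eqref{eq:E} and $\bs\epsilon\perp\bs\alpha$ we obtain
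\[
E(\mb z_n)=\frac1t\sum_{j\le n}c_j\alpha_j\beta_j=m_1+\xi+\frac1t\sum_{j\le n}(c_j-1)\alpha_j\epsilon_j .
\]
Hence $|E(\mb z_n)-m_1|\le|\xi|+\eta/\sqrt3\le\sqrt{2(\xi^2+\eta^2/3)}\le\sqrt3\,m_2$, by \eqref{eq:ellipse}.
\end{proof}

The zero blocks of $\mb T$ and $\mb g$ confine $m(\ii\tau)$ to a disc that does not depend on $\mb C$. This leads to the following result.

\begin{theorem}\label{thm:upper}
If $\Lambda_{\bs\Phi}/\lambda_{\bs\Phi}\le\kappa$ then, for every $\mb L$, $\mb H$, $\wh S$ and $n$, the MINRES iterates satisfy
\[
J_n\le\left(\frac{(\kappa+1)^2}{4\kappa}+\frac32\right)J_0=\left(\frac\kappa4+2+\frac1{4\kappa}\right)J_0 .
\]
\end{theorem}
\begin{proof}
For $n\ge\bar n$ we have $J_n=J_*\le J_0$. For $n<\bar n$ we bound the two terms in the first identity of Lemma~\ref{lem:split}.

Let $\mb r'$ be the first block of $\mb r_n$. By \eqref{eq:repro}, $\|\mb r'\|^2\le\|\mb r_n\|^2=\mb f^\top\mb r'$. Since $J_0=\mb f^\top\mb W^{-1}\mb f$, it follows that $\|\mb r'\|^4\le J_0\,\mb r'^\top\mb W\mb r'$. The Kantorovich inequality \cite{HJ} states that
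\[
(\mb r'^\top\mb W\mb r')(\mb r'^\top\mb W^{-1}\mb r')\le\frac{(\kappa+1)^2}{4\kappa}\|\mb r'\|^4 .
\]
Therefore $\mb r'^\top\mb W^{-1}\mb r'\le\frac{(\kappa+1)^2}{4\kappa}J_0$.

For $\tau>0$, elimination of the second block gives
\begin{equation}\label{eq:schur}
m(\ii\tau)=\mb f^\top(\mb W-\ii\mb K)^{-1}\mb f,\qquad \mb K=\tau\mb I+\tau^{-1}\mb C\mb C^\top .
\end{equation}
Let $\mb h=(\mb W-\ii\mb K)^{-1}\mb f$. As $\mb K$ is real and symmetric, $\operatorname{Re}m(\ii\tau)=\mb h^*\mb W\mb h$. Thus
\[
|m(\ii\tau)|^2=|\mb f^\top\mb h|^2\le J_0\operatorname{Re}m(\ii\tau),
\]
which says that $m(\ii\tau)$ lies in the closed disc with centre $J_0/2$ and radius $J_0/2$. On this disc $\operatorname{Re}m+\sqrt3\operatorname{Im}m\le\frac32J_0$. Lemma~\ref{lem:shift} now gives $E(\mb z_n)\le\frac32J_0$.
\end{proof}

\begin{remark}
The eigenvalue bounds of \cite[Theorem 1]{TP} involve the condition number of $\mb D$, the quality of $\wh L$, and the size of the term $\mb H^\top\mb R^{-1}\mb H$ omitted from $\wh S$. These affect how quickly MINRES converges, but none of them enters Theorem~\ref{thm:upper}.
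\end{remark}

\section{Lower bounds for approximations $\wh R_i$}\label{sec:lower}

We now show that the coefficient $1/4$ in Theorem~\ref{thm:upper} cannot be improved, and that Proposition~\ref{prop:mono} does not extend to inexact $\wh R$.

\subsection{An example for a general approximation}

The example has almost all of its innovation in a direction that no state can explain. Three further directions are observed very accurately and carry very small innovations. Two of these have equal weight as measured by $\wh R_0$ and unequal weight as measured by $\mb R_0$. MINRES moves part of the residual into this pair, where it becomes a misfit to the observations. The matrix $\wh S$ is fixed before $\mb H_0$ is chosen, which is permissible for every $\wh S=\wh L^\top\mb D^{-1}\wh L$ in \cite{TP}.

\begin{theorem}\label{thm:lower}
Let $s\ge3$ and $p\ge4$. Fix $\mb L$, $\mb D$, $\mb R$, $\mb H_1,\dots,\mb H_N$ and $\mathcal P_D$. Let $a_0,a_1,a_2,a_3$ be four of the eigenvalues of $\wh R_0^{-1}\mb R_0$, counted with multiplicity, with $a_2\ne a_3$. Then there are $\mb H_0$ and $\mb d$, depending on a parameter $\sigma$, for which MINRES with $\mb b=\mb 0$ satisfies
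\[
\liminf_{\sigma\to\infty}\frac{J_6}{J_0}\ge1+\frac{a_0}{8}\left(\frac1{a_2}+\frac1{a_3}\right),\qquad
\lim_{\sigma\to\infty}\frac{J_*}{J_0}=1 .
\]
\end{theorem}
\begin{proof}
The claim involves only ratios of the $a_j$, so we may again take $\lambda_{\bs\Phi}=1$. All limits are as $\sigma\to\infty$.

\emph{Construction.} Let $\mb w_0,\dots,\mb w_3$ be orthonormal eigenvectors of $\wh R_0^{-1/2}\mb R_0\wh R_0^{-1/2}$ for $a_0,\dots,a_3$. Choose $\mb k_1,\mb k_2,\mb k_3\in\mathbb R^s$ so that the vectors $\mb e_j=\wh S^{-1/2}(\mb k_j^\top,\mb 0,\dots,\mb 0)^\top$ are orthonormal. Put
\[
\sigma_1=\sigma^3,\qquad \sigma_2=\sigma_3=\sigma^4,\qquad \varepsilon=\frac{\sqrt2\,a_0}{(a_3-a_2)\sigma^2},
\]
\[
\mb H_0=\wh R_0^{1/2}\sum_{j=1}^3\sigma_j\mb w_j\mb k_j^\top,\qquad
\mb d_0=\wh R_0^{1/2}\big(\mb w_0+\varepsilon(\mb w_1+\mb w_2+\mb w_3)\big),
\]
and let the other blocks of $\mb d$ be zero. We pad $\mb w_j$ and $\mb e_j$ with zeros, so that they become vectors in the first and second block of the scaled system respectively. Then
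\[
\mb g=\mb w_0+\varepsilon(\mb w_1+\mb w_2+\mb w_3),\qquad
\mb T=\mb T_*+\bs\Sigma,\qquad \bs\Sigma=\sum_{j=1}^3\sigma_j(\mb w_j\mb e_j^\top+\mb e_j\mb w_j^\top).
\]
Here $\mb T_*$ is the scaled matrix for $\mb H_0=\mb 0$, which is independent of $\sigma$. It satisfies $\mb T_*\mb w_j=a_j\mb w_j$, and $\mb T_*\mb e_j$ is orthogonal to every $\mb w_l$ and $\mb e_l$. In particular $\mb T\mb w_0=a_0\mb w_0$.

\emph{The large eigenvalues.} For $j=1,2,3$ let $\bs\psi_j^\pm=(\mb w_j\pm\mb e_j)/\sqrt2$. Then
\[
\bs\Sigma\bs\psi_j^\pm=\pm\sigma_j\bs\psi_j^\pm,\qquad \bs\Sigma\mb T_*\mb e_j=\mb 0,\qquad
\mb T_*\bs\psi_j^\pm=\frac{a_j}2(\bs\psi_j^++\bs\psi_j^-)\pm\frac{\mb T_*\mb e_j}{\sqrt2}.
\]
Substitution gives
\[
\Big(\mb T-\big(\pm\sigma_j+\tfrac12a_j\big)\mb I\Big)\left(\bs\psi_j^\pm\pm\frac{a_j}{4\sigma_j}\bs\psi_j^\mp+\frac{\mb T_*\mb e_j}{\sqrt2\,\sigma_j}\right)=O(\sigma_j^{-1}).
\]
So $\mb T$ has six eigenvalues $\theta_j^\pm=\pm\sigma_j+a_j/2+o(1)$. Since $\bs\Sigma$ has rank six, Weyl's inequality places all other eigenvalues in the fixed interval $[-\|\mb T_*\|,\|\mb T_*\|]$. As $a_2\neq a_3$, the distance from each $\theta_j^\pm$ to the rest of the spectrum is bounded away from zero. Its unit eigenvector is therefore $\bs\psi_j^\pm+o(1)$, and is exactly orthogonal to $\mb w_0$.

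Let $\Theta$ consist of $a_0$ and these six eigenvalues. For $\theta\in\Theta$ let $g_\theta$ be the component of $\mb g$ along the corresponding eigenvector, taking $\mb w_0$ for $a_0$. Then
\[
g_{a_0}=1,\qquad g_\theta\sim\frac{\varepsilon}{\sqrt2}=\frac{a_0}{(a_3-a_2)\sigma^2}\quad(\theta\neq a_0).
\]
The remaining part $\widetilde{\mb g}$ of $\mb g$ tends to zero. It lies in the orthogonal complement of the seven eigenvectors, an invariant subspace on which $\mb T$ has norm at most $\|\mb T_*\|$.

\emph{The problem on seven points.} Let $\ell_\theta$, $\theta\in\Theta$, be the Lagrange basis polynomials for $\Theta$. Let $\phi$ minimise $\sum_\theta g_\theta^2\phi(\theta)^2$ subject to $\deg\phi\le6$ and $\phi(0)=1$. The constraint reads $\sum_\theta\ell_\theta(0)\phi(\theta)=1$. Hence, as in the known formula for a penultimate residual \cite{LT},
\begin{equation}\label{eq:penult}
g_\theta\,\phi(\theta)=\frac{c_\theta}{\sum_{\theta'}c_{\theta'}^2},\qquad
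c_\theta=\frac{\ell_\theta(0)}{g_\theta},\qquad
\ell_\theta(0)=\prod_{\theta'\ne\theta}\frac{\theta'}{\theta'-\theta}.
\end{equation}
For $\theta=a_0$ every factor tends to $1$, so $c_\theta\to1$. For $\theta=\theta_1^\pm$ the factor from $a_0$ is $O(\sigma^{-3})$ and the others are bounded, so $c_\theta=O(\sigma^{-1})$. For $\theta=\theta_2^\pm$ we group the factors from $a_0$, from $\theta_1^+$ and $\theta_1^-$, from $\theta_2^\mp$ and $\theta_3^\mp$, and from $\theta_3^\pm$:
\[
\ell_\theta(0)\sim\Big(\mp\frac{a_0}{\sigma^4}\Big)\Big(-\frac1{\sigma^2}\Big)\cdot\frac14\cdot\Big(\pm\frac{2\sigma^4}{a_3-a_2}\Big)=\frac{a_0}{2(a_3-a_2)\sigma^2}.
\]
Thus $c_\theta\to\frac12$ for both signs. In the same way $c_\theta\to-\frac12$ for $\theta=\theta_3^\pm$, and so $\sum_\theta c_\theta^2\to2$.

\emph{The sixth residual.} For $y$ in a bounded set, $\ell_\theta(y)/\ell_\theta(0)=\prod_{\theta'\neq\theta}(1-y/\theta')$ is bounded. Also $\phi(\theta)\ell_\theta(0)\in[0,1]$ by \eqref{eq:penult}. Hence $\phi=\sum_\theta\phi(\theta)\ell_\theta$ is uniformly bounded on bounded sets, and $\phi(\mb T)\widetilde{\mb g}\to\mb 0$. The value $\|\mb r_6\|^2$ is at least the minimum of the seven-point problem. Together with \eqref{eq:repro} this gives
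\[
\|\phi(\mb T)\mb g-\mb r_6\|^2=\|\phi(\mb T)\mb g\|^2-\|\mb r_6\|^2\le\|\phi(\mb T)\widetilde{\mb g}\|^2\to0 .
\]
Consequently
\[
\mb r_6\to\tfrac12\mb w_0+\tfrac14(\bs\psi_2^++\bs\psi_2^--\bs\psi_3^+-\bs\psi_3^-)=\tfrac12\mb w_0+\tfrac{\sqrt2}4(\mb w_2-\mb w_3).
\]

\emph{The cost.} The limit lies in the first block, so
\[
\mb r_6'^{\top}\mb W^{-1}\mb r_6'\to\frac1{4a_0}+\frac18\Big(\frac1{a_2}+\frac1{a_3}\Big).
\]
We also have $\mb r_6^\top\mb T^{-1}\mb r_6\le1/(4a_0)+o(1)$. Indeed, $|\theta_j^\pm|\to\infty$, the part of $\mb r_6$ orthogonal to the seven eigenvectors tends to zero, and $\mb T^{-1}\preceq\mb I$. Finally, $\mb w_0^\top(\mb f-\mb C\mb x)=1$ for every $\mb x$, so $1/a_0\le J_*\le J_0$, while $J_0\to1/a_0$. Both claims now follow from Lemma~\ref{lem:split}.
\end{proof}

\begin{remark}\label{rem:any}
Suppose only that $s\ge3$, $p\ge4$ and $\wh R_0$ is not a multiple of $\mb R_0$. Taking $a_2$ and $a_3$ to be the smallest and largest eigenvalues gives $J_6>\frac98J_0$ for large $\sigma$. This applies to each of the four approximations in \cite{TP} whenever it is not exact up to scale, and to every $\wh L$, including $\wh L=\mb L$.
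\end{remark}

\begin{remark}
Since $J_*/J_0\to1$ in the example, Theorem~\ref{thm:upper} has no analogue for the excess cost when $\kappa>1$. No constant depending only on $\kappa$ bounds $J_n-J_*$ by a multiple of $J_0-J_*$.
\end{remark}

\subsection{The ridge regression preconditioner}

The ridge regression approximation of \cite{TP} is $\wh R_i=\mb R_i+\gamma\mb I$. It is enough to give the lower bound in \eqref{eq:main}.

\begin{prop}\label{prop:ridge}
For every $\kappa>1$ we have $\omega(\kappa)\ge1+\kappa/4$. This value is approached by $J_6/J_0$, or exceeded, with $\wh D=\mb D$ and the ridge regression approximation of $\mb R$, for any prescribed $\mb L$, $\mb D$ and $\wh S$ with $s\ge3$.
\end{prop}
\begin{proof}
Take $p=4$ and $\gamma=\kappa-1$. Let every $\mb R_i$ equal one matrix with eigenvalues $\lambda_0>1$, $\lambda_1=\lambda_2=1$ and $\lambda_3>1$. Then $a_j=\lambda_j/(\lambda_j+\gamma)$, and $\Lambda_{\bs\Phi}/\lambda_{\bs\Phi}=\kappa$. As $\lambda_0\to\infty$ and $\lambda_3\downarrow1$, we have $a_0\to1$ and $a_3\downarrow a_2=1/\kappa$. The bound in Theorem~\ref{thm:lower} then tends to $1+\kappa/4$.
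\end{proof}

\begin{remark}
The experiments in \cite{TP} use $\gamma=\lambda_{\min}(\mb R_i)$. With $\wh D=\mb D$ and exact solves with $\wh R$, this choice gives $\kappa=2$. The worst case of $J_n/J_0$ then lies between $3/2$ and $21/8$.
\end{remark}

\section{Nearly exact approximations}\label{sec:limit}

Propositions~\ref{prop:mono} and \ref{prop:ridge} show that $\omega$ is discontinuous at $\kappa=1$. We now determine the size of the jump. The example shows that the iterates for $\mb W\approx\mb I$ need not be close to those for $\mb W=\mb I$. We therefore compare the coefficients \eqref{eq:ab} of the two processes without matching their iteration numbers.

Let $\mu$ be any positive measure with $\bar n$ support points, none of them zero. Define $\alpha_j$ and $\beta_j$ by \eqref{eq:ab} for $0\le j\le\bar n$, where $\pi_0,\dots,\pi_{\bar n-1}$ are orthonormal and $\pi_{\bar n}$ is the monic polynomial of degree $\bar n$ that vanishes on the support. Put
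\[
\mb X_j=\begin{pmatrix}\alpha_j^2&\alpha_j\beta_j\\ \alpha_j\beta_j&\beta_j^2\end{pmatrix}.
\]
Let $\Gamma_\mu$ be the polygonal path that starts at $\mb 0$, has successive increments $\mb X_0,\dots,\mb X_{\bar n-1}$, and then continues indefinitely in the direction $\mb X_{\bar n}$. We parametrise it by $\operatorname{tr}\Gamma_\mu(y)=y$ for $y\ge0$.

Up to a fixed choice of coordinates, $\Gamma_\mu'$ is the trace-normed Hamiltonian of the canonical system whose Weyl function is the Stieltjes transform of $\mu$ \cite{Kac,Rem}. De Branges' correspondence between such Hamiltonians and their Weyl functions is a homeomorphism; see \cite{dB} and \cite[Chapter 5]{Rem}. We use this known result in the following form.

\begin{theorem}[de Branges]\label{thm:dB}
If the Stieltjes transforms of a sequence of such measures $\mu_i$ converge locally uniformly in the upper half-plane, then the paths $\Gamma_{\mu_i}$ converge locally uniformly on $[0,\infty)$. The limiting path depends only on the limit of the transforms.
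\end{theorem}

\begin{theorem}\label{thm:limit}
$\displaystyle\lim_{\kappa\downarrow1}\omega(\kappa)=5/4$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:ridge}. For the upper bound, take scaled problems $(\mb W_i,\mb C_i,\mb f_i)$ with $\|\mb f_i\|=1$, $\mb I\preceq\mb W_i\preceq\kappa_i\mb I$ and $\kappa_i\to1$. Choose one iterate of each, which we may assume precedes termination. Let $\rho_i\in(0,1]$ be its squared residual norm and $E_i$ its Lagrangian. By Lemma~\ref{lem:split} and $J_0\ge1/\kappa_i$, its cost ratio is at most $\kappa_i(\rho_i+E_i)$. It suffices to find a subsequence on which $\rho_i+E_i$ has a limit of at most $5/4$.

Let $\mu_i$ be the spectral measure of the $i$th problem, and let $\mu_i^0$ be that of $(\mb I,\mb C_i,\mb f_i)$. Write $m_i$ and $m_i^0$ for their transforms. In \eqref{eq:schur} we have $\|(\mb W-\ii\mb K)^{-1}\|\le1$ whenever $\mb W\succeq\mb I$. The resolvent identity therefore gives, for all $\tau>0$,
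\begin{equation}\label{eq:close}
|m_i(\ii\tau)|\le1,\qquad |m_i^0(\ii\tau)|\le1,\qquad |m_i(\ii\tau)-m_i^0(\ii\tau)|\le\kappa_i-1 .
\end{equation}
Rescale both measures by dividing their support points and their masses by $\rho_i$. The transforms become $m_i(\rho_i\zeta)$ and $m_i^0(\rho_i\zeta)$, and every finite increment $\mb X_j$ is multiplied by $\rho_i$. The direction of the final ray is unchanged. Denote the resulting paths by $\Gamma_i$ and $\Gamma_i^0$.

The rescaled transforms map the upper half-plane to itself and are bounded at $\zeta=\ii$. By Montel's theorem both sequences converge locally uniformly along a subsequence. By \eqref{eq:close} the two limits agree on the imaginary axis, and hence everywhere. Theorem~\ref{thm:dB} shows that $\Gamma_i$ and $\Gamma_i^0$ converge locally uniformly to one path $\Gamma$. Write $(F_i,G_i)$ and $(F,G)$ for the first rows of $\Gamma_i$ and $\Gamma$. These functions are $1$-Lipschitz, and $F_i$ and $F$ are non-decreasing.

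We next examine the exact problems. If $\mb W=\mb I$ and $\mb y_j=(\mb u,\mb x)$, with $0\le j\le\bar n$, then $(\mb u,-\mb x)\in\K_j$ by \eqref{eq:exact}. Taking the inner product of this vector with $\mb T\mb y_j=\alpha_j\mb g-\pi_j(\mb T)\mb g$ gives $\|\mb u\|^2=\alpha_j\beta_j$. Since $\beta_j=\mb f^\top\mb u$, we obtain $\beta_j^2\le\alpha_j\beta_j$, and hence
\[
\beta_j^2\le\alpha_j\beta_j\le\alpha_j^2 .
\]
These inequalities hold for every increment of every $\Gamma_i^0$. Passing to the limit,
\begin{equation}\label{eq:limitpath}
F-G\ \text{is non-decreasing},\qquad F(y)\ge y/2 .
\end{equation}

Let $y_i$ be the parameter of the vertex of $\Gamma_i$ reached after the increments $\mb X_0,\dots,\mb X_n$, where $n$ is the index of the chosen iterate. After rescaling, Lemma~\ref{lem:lanczos} says that
\[
F_i(y_i)=1,\qquad E_i=2\int_0^{y_i}F_i\,dG_i .
\]
By \eqref{eq:limitpath}, $F_i(3)>1$ for large $i$, and so $y_i<3$. Pass to a further subsequence with $y_i\to y_\infty$ and $\rho_i\to\rho\in[0,1]$. Before rescaling $\alpha_0=1$ and $\beta_0=0$, so $F_i(y)=y$ and $G_i(y)=0$ on $[0,\rho_i]$. The same therefore holds for $F$ and $G$ on $[0,\rho]$. Uniform convergence and the Lipschitz bound allow us to pass to the limit in the integral, and \eqref{eq:limitpath} gives
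\[
\lim_iE_i=2\int_\rho^{y_\infty}F\,dG\le2\int_\rho^{y_\infty}F\,dF=1-\rho^2 .
\]
Hence $\lim_i(\rho_i+E_i)\le1+\rho-\rho^2\le5/4$.
\end{proof}

\begin{remark}
Equality in the last step requires $\rho=1/2$. This is the limit of $\|\mb r_6\|^2$ in the proof of Theorem~\ref{thm:lower}.
\end{remark}

\section{The inexact constraint preconditioner}\label{sec:PI}

The inexact constraint preconditioner usually needed fewer iterations in the experiments of \cite{TP}, and its non-monotonicity was already observed in \cite{GGST}. For comparison, we record that it admits no analogue of Theorem~\ref{thm:upper}.

\begin{prop}\label{prop:PI}
Let $\wh R=\mb R$, and let $\wh L$ be $\mb L$, $\mb L_0$ or $\mb L_M$. For GMRES in the Euclidean norm with right preconditioner $\mathcal P_I$, the ratio $J_1/J_0$ can be arbitrarily large, whatever the model.
\end{prop}
\begin{proof}
Take $\mb D=\mb H=\mb I$, $\mb R=\varepsilon\mb I$ and $\mb d=\mb 0$, and let $\mb b$ be non-zero only in its last block. Then $\mb L\mb b=\wh L\mb b=\mb b$, so $\mathcal P_I^{-1}(\mb b,\mb 0,\mb 0)=(\mb 0,\mb 0,\mb b)$. The matrix in \eqref{eq:saddle} maps this vector to $(\mb b,\mb b,\mb 0)$. The first iterate therefore has $\dx=\mb b/2$, and $J_1/J_0=(1+\varepsilon^{-1})/4$.
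\end{proof}

\section{Conclusions}\label{sec:concl}

We studied how far the linearised 4D-Var cost can rise when a saddle point solver is started from zero and stopped early. Our findings are as follows.
\begin{itemize}
\item For MINRES with a block diagonal preconditioner, exact covariance terms give a non-increasing cost for every approximation of the Schur complement.
\item With approximate covariance terms, the worst-case ratio of an intermediate cost to the initial cost lies between $\kappa/4+1$ and $\kappa/4+2+1/(4\kappa)$. It tends to $5/4$ as $\kappa\downarrow1$.
\item Improving $\wh L$ does not remove the lower bound, which holds for the ridge regression preconditioner even when $\wh L=\mb L$.
\item For right-preconditioned GMRES with the inexact constraint preconditioner there is no bound in terms of $\kappa$.
\end{itemize}

These are worst-case statements in exact arithmetic. Our examples use observations that are very accurate relative to the background and are omitted from $\wh S$, and we have not tested how large the effect is on typical problems. The exact value of $\omega(\kappa)$ for fixed $\kappa>1$ remains open, as does the rate of convergence in Theorem~\ref{thm:limit}.

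\end{document}
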